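\documentclass{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C_\Lambda}
\newcommand{\fa}{\mathfrak a}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\begin{frontmatter}

\title{On the recovery of non-symmetric semidefinite compliance operators from a bounded number of loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation problem behind the non-symmetric semidefinite Procrustes problem: given $m$ loads $X$ applied to a passive linear body and the resulting displacements $B$, find its compliance (Green's) operator $A$. The body is a coercive second-order elliptic system on a Lipschitz domain. Its coefficients are bounded and measurable and need not be symmetric, and the displacements are observed throughout the body. We show that, for each fixed body, a bounded number of smooth random loads determines $A$ with probability one, and that with high probability $A$ is recovered with H\"older stability by a sparse linear least squares problem. The number of loads depends on the domain, the size of the system and the contrast, but not on the accuracy $\epsilon$, and the adjoint of $A$ is never applied. The earlier bounds known to us grow like a power of $\log(1/\epsilon)$ for symmetric problems, and like a power of $1/\epsilon$ for non-symmetric problems without the adjoint. For uniqueness alone, and for rougher loads, we find the exact number. In dimension $d$, the loads given by $d(d+1)/2+1$ random H\"older continuous stress fields almost surely determine any fixed bounded, measurable and uniformly positive elasticity tensor, whatever its contrast. With one such field fewer, not even a constant tensor is determined. In three dimensions the number is seven.
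\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X,B\in\R^{n,m}$, and let $\mathcal S$ be a set of $n\times n$ matrices. The Procrustes problem for $\mathcal S$ asks for a matrix $A\in\mathcal S$ that minimizes $\|AX-B\|_F$. In mechanics, the columns of $X$ are forces, those of $B$ are displacements, and $A$ is a compliance matrix, that is, a discrete Green's function. Symmetric and positive semidefinite $A$ are treated in~\cite{Hig88,GilS18}. Krislock et al.~\cite{Kri04} required only that the body be passive, which means that $A$ is non-symmetric positive semidefinite (NSPSD): $A+A^T\succeq0$. Baghel, Gillis and Sharma~\cite{BagGS21} reduced the resulting problem to a smaller, strongly convex one, and Gillis and Sicilia~\cite{GilS25} described all its solutions.

A good fit of the data does not identify $A$ unless $m\geq n$, since any NSPSD matrix acting on the orthogonal complement of the range of $X$ can be added to a solution. For a continuous body $n$ is infinite. However, a body has a second property besides passivity: its internal forces are local. We ask how many experiments are needed when both properties are imposed.

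Let $d\geq2$, and let $\Omega$ be a connected Lipschitz domain with $\overline\Omega\subset(0,1)^d$. Let $V$ be the space of $v\in H^1(\Omega;\R^N)$ that vanish on a closed, possibly empty, part $\Gamma_0$ of the boundary. Write $Dv=(v,\nabla v)$ and $\|v\|_V=\|Dv\|_{L^2(\Omega)}$. A \emph{body of contrast at most $\Lambda$}, where $\Lambda\geq1$, is a measurable matrix field $a$ with $\|a(x)\|\leq\Lambda$ such that
\begin{equation}\label{eq:form}
\fa(u,v):=\int_\Omega Dv\cdot a\,Du
\qquad\text{satisfies}\qquad
\fa(v,v)\geq\|v\|_V^2\quad\text{for all }v\in V.
\end{equation}
Up to a constant factor, this covers diffusion, coercive advection--diffusion and, by Korn's inequality, the linear elasticity of a partly clamped solid. No symmetry is assumed, so non-reciprocal materials~\cite{Sch20} are included.

Let $\nu$ be the volume measure on $\Omega$ plus the surface measure on $\partial\Omega$, and let $\HH=L^2(\nu;\R^N)$. A load $f\in\HH$ consists of a body force and a surface traction. Its displacement $u=Af\in V\subset\HH$ is defined by $\fa(u,v)=\langle f,v\rangle$ for all $v\in V$. The \emph{compliance operator} $A$ is NSPSD because $\langle f,Af\rangle=\fa(u,u)\geq0$. We denote the set of these operators by $\CC$, and consider the following compliance Procrustes (CP) problem.

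\medskip
\noindent\textbf{CP problem}: Given $X=[f_1,\dots,f_m]$ and $B=[u_1,\dots,u_m]$ with columns in $\HH$, solve
\begin{equation}\label{eq:cp}
\inf_{A\in\CC}\|AX-B\|_F^2.\tag{$\mathcal P$}
\end{equation}

The number of loads needed to approximate a Green's operator within $\epsilon$ has been studied in operator learning. For symmetric problems, Boull\'e and Townsend~\cite{BouT23} obtained a bound polynomial in $1/\epsilon$, and Boull\'e, Halikias and Townsend~\cite{BouHT23} a polylogarithmic one. Sch\"afer and Owhadi~\cite{SchO24} showed that $O(\log^{d+1}(1/\epsilon))$ loads suffice. These methods need products with the adjoint $A^*$, which symmetry provides for free but which experiments on a non-reciprocal body do not provide. Without such products, the error bound of Boull\'e, Halikias, Otto and Townsend~\cite{BouHOT24} decays only algebraically in $m$; see~\cite{HalHT26} for the obstructions that arise for general matrices.

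A related problem is to recover the coefficients $a$ from interior data. Finitely many solutions suffice when the coefficients are regular enough and the derivatives of the solutions satisfy pointwise rank conditions~\cite{BalU13,BalMU15}. Under regularity assumptions, random boundary values enforce conditions of this kind~\cite{Alb22}. A scalar diffusion coefficient with some Sobolev regularity is determined stably by one positive source~\cite{Bon17}. For bounded measurable coefficients the solutions have no pointwise second derivatives, and unique continuation can fail. We are not aware of an earlier result with a bounded number of loads in the generality of~\eqref{eq:form}.

\subsection{Contributions and outline of the paper}

Section~\ref{sec:prelim} collects preliminary results. In Section~\ref{sec:stable}, we show that the number of loads need not grow with the accuracy. Let $0<\gamma<1$, fix $A\in\CC$, and let $X$ consist of $m\geq C_0N(\Lambda/\gamma)^d$ smooth Gaussian loads, where $C_0$ depends only on $\Omega$. Then, with high probability, every $A'\in\CC$ satisfies
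\[
\big(\mathbb E_f\|(A-A')f\|^2\big)^{1/2}\leq K\,\|(A-A')X\|_F^{1-\gamma},
\]
where $f$ is a new load from the same distribution. A H\"older estimate in the operator norm and almost sure uniqueness follow (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The loads may be confined to any part $\Gamma$ of the body, such as its surface, in which case the response to all loads on $\Gamma$ is recovered.

In Section~\ref{sec:exact}, we find the exact number of loads needed for uniqueness in linear elasticity, when the loads are given by H\"older continuous stress fields. It is $d(d+1)/2+1$, whatever the contrast (Theorem~\ref{thm:exact}). This result comes without a stability estimate. Section~\ref{sec:algo} describes the algorithm behind Theorem~\ref{thm:main}.

Two restrictions apply to both theorems. The displacement is observed in the whole body, not only on its surface. The true body is fixed before the loads are drawn, although the competing body and the measurement errors may depend on the loads.

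Several tools are borrowed. Combining the Caccioppoli and Poincar\'e inequalities to approximate local solutions is standard~\cite{BebH03,BabL11}. The logarithms that this produces are removed by the Gram determinant argument that bounds the dimension of spaces of harmonic functions of polynomial growth; see Colding and Minicozzi~\cite{ColM97}, Li~\cite{Li97} and Kleiner~\cite{Kle10}. We also use Gaussian range finding~\cite{HalMT11}, which was applied to local solution spaces in~\cite{BuhS18}, and a partition of unity~\cite{BabM97}. Building all solutions from a few recorded ones is in the spirit of~\cite{Wil05} and of the harmonic coordinates of~\cite{OwhZ07}.

\paragraph{Notation} The norm of $\HH$ and operator norms are denoted by $\|\cdot\|$, and the Frobenius (Hilbert--Schmidt) norm by $\|\cdot\|_F$. A list of $m$ functions is identified with a linear map on $\R^m$. We write $1_Q$ for multiplication by the indicator of $Q$, $\|f\|_Q=\|1_Qf\|$, and $Q(x,t)=x+(-t,t)^d$. The symbol $C_\Omega$ denotes constants that depend only on $\Omega$, and hence on $d$. Constants may change from line to line. Finally, $H^s$ is the Sobolev space of $\mathbb Z^d$-periodic fields with $\|\psi\|_{H^s}^2=\sum_{z\in\mathbb Z^d}(1+|z|^2)^s|\widehat\psi(z)|^2$.

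\section{Preliminary results}\label{sec:prelim}

We use three standard properties of bounded connected Lipschitz domains. There is a bounded extension operator from $H^1(\Omega)$ to $H^1$. The trace inequality gives
\begin{equation}\label{eq:trace}
\|v\|^2\leq C_\Omega\|v\|_{L^2(\Omega)}\|Dv\|_{L^2(\Omega)}\qquad(v\in H^1(\Omega;\R^N)).
\end{equation}
Finally, if $v$ has mean zero on $\Omega\cap Q(x,t)$, then
\begin{equation}\label{eq:poincare}
\|v\|_{L^2(\Omega\cap Q(x,t))}\leq C_\Omega\,t\,\|\nabla v\|_{L^2(\Omega\cap Q(x,C_\Omega t))}.
\end{equation}
For small $t$, this follows by flattening the boundary. For the remaining $t$, it is the Poincar\'e inequality of $\Omega$. By~\eqref{eq:form} and~\eqref{eq:trace}, $\|Af\|_V\leq C_\Omega\|f\|$ for $A\in\CC$. The adjoint $A^*$ corresponds to $a^T$ and also belongs to $\CC$.

The first lemma is Caccioppoli's inequality, in a form that holds up to the boundary.

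\begin{lemma}\label{lem:cacc}
Let $A\in\CC$ and $u=Af$. Let $\varphi:\R^d\to[0,1]$ be Lipschitz and vanish outside a cube $Q$. Then
\[
\|\varphi u\|_V\leq3\Lambda\|\nabla\varphi\|_\infty\|u\|_{L^2(\Omega\cap Q)}+C_\Omega\|f\|_Q .
\]
\end{lemma}
\begin{proof}
Let $w=(0,u\otimes\nabla\varphi)$. Then $\varphi Du=D(\varphi u)-w$ and $D(\varphi^2u)=\varphi(D(\varphi u)+w)$, so that
\[
\langle\varphi f,\varphi u\rangle=\fa(u,\varphi^2u)=\int_\Omega(D(\varphi u)+w)\cdot a\,(D(\varphi u)-w).
\]
With $y=\|\varphi u\|_V$ and $z=\|w\|_{L^2(\Omega)}$, this gives $y^2\leq C_\Omega\|f\|_Q\,y+2\Lambda yz+\Lambda z^2$. Hence either $y\leq z$ or $y\leq C_\Omega\|f\|_Q+3\Lambda z$.
\end{proof}

The next lemma is the Gram determinant argument of~\cite{ColM97,Li97,Kle10}, stated for finitely many scales. Intersecting the subspaces in its hypothesis would give codimension $Jn_0$. The point is that the factor $J$ can be avoided.

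\begin{lemma}\label{lem:volume}
Let $|\cdot|_0\geq|\cdot|_1\geq\dots\geq|\cdot|_J$ be equivalent Hilbert norms on a Hilbert space, and let $n_0\geq1$. Suppose that for each $j<J$ we have $|\cdot|_{j+1}\leq\frac14|\cdot|_j$ on some subspace of codimension at most $n_0$. Then $|\cdot|_J\leq2^{-J}|\cdot|_0$ on a closed subspace of codimension at most $2n_0$.
\end{lemma}
\begin{proof}
Write $|\psi|_J^2=\langle T\psi,\psi\rangle_0$ with $T$ self-adjoint, and let $Z$ be the spectral subspace of $T$ for $[0,4^{-J}]$. If its codimension exceeds $2n_0$, there is a subspace $W$ of dimension $2n_0$ with $|\psi|_J>2^{-J}|\psi|_0$ for all nonzero $\psi\in W$. Let $g_j$ be the Gram determinant of a fixed basis of $W$ for the $j$th inner product. Then $g_J>(4^{-J})^{2n_0}g_0$.

The eigenvalues of $|\cdot|_{j+1}^2$ relative to $|\cdot|_j^2$ on $W$ are at most $1$. By the Courant--Fischer theorem, at least $n_0$ of them are at most $1/16$. Thus $g_{j+1}\leq16^{-n_0}g_j$ and $g_J\leq16^{-n_0J}g_0$, which is a contradiction.
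\end{proof}

For $s>d/2$, let $(b_j)$ be the real trigonometric orthonormal basis of $H^s$. A \emph{Gaussian field of order $s$} is the random series $\sum_j\xi_jb_j$, where the $\xi_j$ are independent standard normal variables. Since $\sum_j\|b_j\|^2_{H^{s-d}}<\infty$, it belongs to $H^{s-d}$ almost surely and has a finite second moment there.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a closed subspace of $H^{s-d}$ of codimension at most $r$. Let the columns of $\Psi$ be $m\geq r+d$ independent Gaussian fields of order $s$, and let $t>0$. With probability at least $1-r(\sqrt r/t)^{d+1}$, there is a linear map $c:H^s\to\R^m$ with $\|c\|_F\leq t$ such that $\psi-\Psi c(\psi)\in Z$ for all $\psi\in H^s$.
\end{lemma}
\begin{proof}
Write $Z=\ker L$, where $L:H^{s-d}\to\R^{r'}$ is continuous and onto, and $r'\leq r$. By density, $L$ maps $H^s$ onto $\R^{r'}$. After a change of coordinates, its components are therefore orthonormal functionals on $H^s$. Then $G=L\Psi$ is a standard Gaussian $r'\times m$ matrix. Take $c=G^T(GG^T)^{-1}L$. We have $L(\psi-\Psi c(\psi))=0$ and
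\[
\|c\|_F^2=\operatorname{trace}\,(GG^T)^{-1}=\sum_i\delta_i^{-2},
\]
where $\delta_i$ is the distance from the $i$th row of $G$ to the span of the others. Each $\delta_i^2$ is a chi-square variable with $m-r'+1\geq d+1$ degrees of freedom, so $\mathbb P(\delta_i\leq\tau)\leq\tau^{d+1}$. If $\|c\|_F>t$, then some $\delta_i$ is smaller than $\sqrt r/t$.
\end{proof}

\section{CP problem: A stable solution from a bounded number of loads}\label{sec:stable}

Fix a Borel set $\Gamma\subset\overline\Omega$ on which loads can be applied, and put $S\psi=1_\Gamma\psi\in\HH$ for continuous $\psi$. Fix $0<\gamma<1$, and set
\[
k=1+\Big\lceil\frac{d+6}{2\gamma}\Big\rceil,\qquad s=3k+2d,\qquad\KK=H^{s-d}.
\]
The space $\KK$ embeds continuously in $C^{3k}$. In norms and adjoints, $S$ is regarded as an operator from $H^s$ to $\HH$. Thus $\|MS\|_F^2=\mathbb E\|MS\psi\|^2$ for a bounded operator $M$ on $\HH$ and a Gaussian field $\psi$ of order $s$.

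We replace~\eqref{eq:cp} by a linear least squares problem. Let $\rho\leq1/4$ be a power of two. To each point $x$ of the grid $\rho\mathbb Z^d\cap[0,1]^d$, which has at most $(2/\rho)^d$ points, attach the cube $Q_x=Q(x,2\rho)$ and a vector $c_x\in\R^m$. For $\delta>0$ and $u,f\in\HH$, define
\begin{equation}\label{eq:defect}
\mathcal J(u,f,c)^2=\sum_x\Big(\|u-Bc_x\|_{Q_x}^2+\|f-Xc_x\|_{Q_x}^2+\delta^2|c_x|^2\Big).
\end{equation}
This is small when, on every cube, the pair $(f,u)$ is close to a combination of the recorded experiments. For fixed $f$, it is a coercive quadratic function of $(u,c)$. Its minimizer is unique and linear in $f$, and we denote the $u$-component by $\widehat Af$. We take $\rho$ to be the largest power of two not exceeding $\delta^{1/(k-1)}/4$, so that $\widehat A$ is determined by $X$, $B$ and $\delta$.

\begin{theorem}\label{thm:main}
There is a constant $C_0$, depending only on $\Omega$, with the following property. For $m\geq C_0N(\Lambda/\gamma)^d$ and $0<p<1$, there is $K=K(\Omega,N,\Lambda,\gamma,m,p)$ such that the following holds for each $A\in\CC$. Let $X=S\Psi$, where the columns of $\Psi$ are $m$ independent Gaussian fields of order $s$. With probability at least $1-p$,
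\begin{equation}\label{eq:main}
\|(\widehat A-A')S\|_F\leq K\delta^{1-\gamma}
\end{equation}
simultaneously for all $0<\delta\leq1$, all $B$ with $\|AX-B\|_F\leq\delta$, and all $A'\in\CC$ with $\|A'X-B\|_F\leq\delta$. In particular, \eqref{eq:main} holds for $A'=A$.
\end{theorem}

The proof rests on two lemmas. In this section, $C$ denotes constants that depend only on $\Omega$, $N$, $\Lambda$ and $k$. The first lemma says that, up to a high power of $\rho$, the responses to smooth loads have a bounded number of degrees of freedom on $Q_x$.

\begin{lemma}\label{lem:local}
There is an integer $r\leq C_\Omega N(\Lambda k)^d$ such that, for every $A\in\CC$, every power of two $\rho\leq1/4$ and every grid point $x$, there is a closed subspace $Z\subset\KK$ of codimension at most $r$ with
\[
\|S\psi\|_{Q_x}+\|AS\psi\|_{Q_x}\leq C\rho^{k-1}\|\psi\|_\KK\qquad(\psi\in Z).
\]
\end{lemma}
\begin{proof}
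Let $\KK_0$ consist of the $\psi\in\KK$ whose derivatives of order less than $3k$ vanish at $x$. Its codimension is at most $N(3k)^d$. Put $t_j=2^{-j/k}$. By Taylor's theorem, there is a constant $C_1>0$ such that
\[
\|S\psi\|_{Q(x,t_j)}\leq C_18^{-j}\|\psi\|_\KK\qquad(\psi\in\KK_0,\ j\geq0).
\]
With $u=AS\psi$, define decreasing, equivalent Hilbert norms on $\KK_0$ by
\[
|\psi|_j^2=\|u\|^2_{L^2(\Omega\cap Q(x,t_j))}+C_1^2\,64^{-j}\|\psi\|_\KK^2 .
\]

We check the hypothesis of Lemma~\ref{lem:volume}. Let $t'=(t_j+t_{j+1})/2$, and note that $t_j-t_{j+1}\geq t_j/(2k)$. Apply Lemma~\ref{lem:cacc} with a cutoff that equals $1$ on $Q(x,t')$ and vanishes outside $Q(x,t_j)$. This gives
\[
\|\nabla u\|_{L^2(\Omega\cap Q(x,t'))}\leq C_\Omega\frac{\Lambda k}{t_j}|\psi|_j .
\]
Split $Q(x,t_{j+1})$ into $n^d$ equal cubes. If $n\geq C_\Omega k$, their enlargements in~\eqref{eq:poincare} lie in $Q(x,t')$, and each point belongs to at most $C_\Omega$ of them. Impose the $n_0=Nn^d$ linear conditions that $u$ has integral zero on the intersection of $\Omega$ with each small cube. Then
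\[
\|u\|_{L^2(\Omega\cap Q(x,t_{j+1}))}\leq C_\Omega\frac{t_j}{n}\,\frac{\Lambda k}{t_j}|\psi|_j\leq\frac18|\psi|_j
\]
for a suitable $n\leq C_\Omega\Lambda k$ that does not depend on $j$. On this subspace, $|\psi|_{j+1}^2\leq\frac2{64}|\psi|_j^2\leq\frac1{16}|\psi|_j^2$.

Choose $J$ with $t_J=4\rho$, so that $2^{-J}=(4\rho)^k$. Lemma~\ref{lem:volume} gives a closed subspace $Z\subset\KK_0$, of codimension at most $r=N(3k)^d+2n_0$ in $\KK$, on which
\[
\|S\psi\|_{Q(x,4\rho)}+\|u\|_{L^2(\Omega\cap Q(x,4\rho))}\leq2|\psi|_J\leq2(4\rho)^k|\psi|_0\leq C\rho^k\|\psi\|_\KK .
\]
To include the boundary values of $u$, take a cutoff $\varphi$ that equals $1$ on $Q_x$ and vanishes outside $Q(x,4\rho)$. By~\eqref{eq:trace} and Lemma~\ref{lem:cacc}, $\|u\|_{Q_x}\leq C\|\varphi u\|_V\leq C\rho^{k-1}\|\psi\|_\KK$.
\end{proof}

The second lemma is deterministic. It says that a pair for which $\mathcal J$ is small nearly solves the equations of every body that fits the data.

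\begin{lemma}\label{lem:glue}
If $A'\in\CC$ and $\|A'X-B\|_F\leq\delta$, then for all $u$, $f$ and $c$,
\[
\|u-A'f\|\leq C\rho^{-2}\mathcal J(u,f,c).
\]
\end{lemma}
\begin{proof}
Let $\fa'$ be the form of $A'$, and write $\mathcal J=\mathcal J(u,f,c)$. Set
\[
w_x=A'Xc_x,\qquad\eta_x=\|u-w_x\|_{Q_x}+\|f-Xc_x\|_{Q_x}.
\]
Since $\|w_x-Bc_x\|\leq\delta|c_x|$, we have $\sum_x\eta_x^2\leq3\mathcal J^2$.

Let $\varphi_x$ be the multilinear hat functions of the grid. They are nonnegative and sum to one on $[0,1]^d$. Moreover, $\varphi_x$ vanishes outside $Q(x,\rho)$, and $|\nabla\varphi_x|\leq\sqrt d/\rho$. The function $w=\sum_x\varphi_xw_x$ belongs to $V$, and convexity gives $\|u-w\|^2\leq\sum_x\eta_x^2$.

Write $x\sim y$ if $\|x-y\|_\infty\leq\rho$. In this case $Q(x,\rho)\subset Q_x\cap Q_y$. Lemma~\ref{lem:cacc}, applied to $w_x-w_y=A'(Xc_x-Xc_y)$, then gives
\begin{equation}\label{eq:neighbours}
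\|\varphi_x(w_x-w_y)\|_V\leq C\rho^{-1}(\eta_x+\eta_y).
\end{equation}
On $\Omega\cap Q(y,\rho)$ we have $w=w_y+\sum_{x\sim y}\varphi_x(w_x-w_y)$. Since $\fa'$ is local and $v=\sum_y\varphi_yv$ for $v\in V$,
\[
\fa'(w,v)-\langle f,v\rangle=\sum_y\Big(\sum_{x\sim y}\fa'\big(\varphi_x(w_x-w_y),\varphi_yv\big)+\langle Xc_y-f,\varphi_yv\rangle\Big).
\]
Each $y$ has at most $3^d$ neighbours, and $\sum_y\|\varphi_yv\|_V^2\leq C\rho^{-2}\|v\|_V^2$. By~\eqref{eq:neighbours} and the Cauchy--Schwarz inequality, the right-hand side is at most $C\rho^{-2}\mathcal J\|v\|_V$. Taking $v=w-A'f$ and using~\eqref{eq:form}, we obtain $\|w-A'f\|_V\leq C\rho^{-2}\mathcal J$. Together with~\eqref{eq:trace} and the bound on $\|u-w\|$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C_0$ so that $m\geq r+d$. The subspaces $Z=Z_{x,\rho}$ of Lemma~\ref{lem:local} depend on $A$, but not on $\Psi$. Apply Lemma~\ref{lem:gauss} to each of them with $t=K_1/\rho$, where $K_1\geq1$. The total probability of failure, over all powers of two $\rho\leq1/4$ and all grid points, is at most
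\[
\sum_\rho(2/\rho)^d\,r\,(\sqrt r\,\rho/K_1)^{d+1}\leq2^dr^{(d+3)/2}K_1^{-d-1}.
\]
Choose $K_1$ so large that this is at most $p/2$. By Markov's inequality, we may also assume that the columns $\psi_i$ of $\Psi$ satisfy $\sum_i\|\psi_i\|_\KK^2\leq K_1^2$ with probability at least $1-p/2$.

On the resulting event, which has probability at least $1-p$, fix $\delta$, $B$ and $A'$ as in the statement. For each grid point there is a linear map $c_x:H^s\to\R^m$ with $\|c_x\|_F\leq K_1/\rho$ such that
\[
z_{x,j}:=b_j-\Psi c_x(b_j)\in Z_{x,\rho}\qquad\text{for all }j.
\]
Moreover, $\sum_j\|z_{x,j}\|_\KK^2\leq CK_1^4\rho^{-2}$. We have
\[
Sb_j-Xc_x(b_j)=Sz_{x,j},\qquad ASb_j-Bc_x(b_j)=ASz_{x,j}+(AX-B)c_x(b_j).
\]
Lemma~\ref{lem:local} and $\rho^{k-1}\leq\delta$ therefore give
\[
\sum_j\mathcal J\big(ASb_j,Sb_j,(c_x(b_j))_x\big)^2\leq CK_1^4\rho^{-d-2}(\rho^{2k-2}+\delta^2)\leq CK_1^4\rho^{-d-2}\delta^2 .
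\]
The minimizer that defines $\widehat ASb_j$ has no larger value of $\mathcal J$. Applying Lemma~\ref{lem:glue} to it and summing the squares over $j$, we get
\[
\|(\widehat A-A')S\|_F\leq CK_1^2\rho^{-(d+6)/2}\delta .
\]
Since $\rho\geq\delta^{1/(k-1)}/8$ and $(d+6)/(2k-2)\leq\gamma$, this is~\eqref{eq:main}.
\end{proof}

To treat loads that are not smooth, we regularize them first. With $\tau=\delta^{(1-\gamma)/2}$, define
\[
R=S^*(SS^*+\tau^2I)^{-1},\qquad\widetilde A=\widehat ASR,\qquad\alpha=\frac{1-\gamma}{4s}.
\]

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, with a larger $K$, the following hold on the same event.
\begin{enumerate}
\item[(i)] For $\delta$, $B$ and $A'$ as in the theorem, $\|(\widetilde A-A')1_\Gamma\|\leq K\delta^\alpha$.
\item[(ii)] For every $A'\in\CC$,
\[
\|(A-A')S\|_F\leq K\|(A-A')X\|_F^{1-\gamma},\qquad\|(A-A')1_\Gamma\|\leq K\|(A-A')X\|_F^{\alpha}.
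\]
\end{enumerate}
Consequently, with probability one, every $A'\in\CC$ with $A'X=AX$ satisfies $A'1_\Gamma=A1_\Gamma$. If $\Gamma=\overline\Omega$ and $B=AX$, then $A$ is almost surely the only solution of~\eqref{eq:cp}.
\end{corollary}
\begin{proof}
Let $T=I-SR=\tau^2(SS^*+\tau^2I)^{-1}$. Then $\|T\|\leq1$, $\|TS\|\leq\tau$ and $\|R\|\leq1/\tau$.

Let $f=1_\Gamma f$ and $g$ be unit vectors in $\HH$, and put $v=(A')^*g$, so that $\|v\|_V\leq C$. Extend $v$ to $H^1$, and let $\chi$ be the part of its Fourier series with $|z|\leq1/t$, where $t=\tau^{1/s}$. Then $\|\chi\|_{H^s}\leq Ct^{1-s}$, and $\|v-\chi\|\leq Ct^{1/2}$ by~\eqref{eq:trace}. As $Tf=f-SRf$ vanishes outside $\Gamma$,
\[
|\langle A'Tf,g\rangle|=|\langle f,T1_\Gamma v\rangle|\leq\|TS\chi\|+\|v-\chi\|\leq C(\tau t^{1-s}+t^{1/2})\leq C\delta^\alpha .
\]
Now (i) follows from~\eqref{eq:main} and $(\widetilde A-A')f=(\widehat A-A')SRf-A'Tf$.

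For (ii), take $B=AX$ and $\delta=\|(A-A')X\|_F$. If $0<\delta\leq1$, apply~\eqref{eq:main} and (i) to both $A$ and $A'$, and use the triangle inequality. If $\delta=0$, do so with arbitrarily small positive values instead. If $\delta>1$, the estimates hold because $\CC$ is bounded. The last assertions follow by letting $p$ tend to zero.
\end{proof}

\section{On the exact number of loads for elastic bodies}\label{sec:exact}

The number of loads in Theorem~\ref{thm:main} grows with the contrast. We now show that a small and explicit number is enough for uniqueness in linear elasticity, provided that rougher loads are allowed.

Let $N=d$, and let $\Gamma_0$ have positive surface measure. Let $\Sym$ be the space of symmetric $d\times d$ matrices, of dimension $q=d(d+1)/2$, and let $e(u)=(\nabla u+\nabla u^T)/2$ be the strain. An \emph{elasticity tensor} is a bounded measurable field $a$ of linear maps on $\Sym$ such that $E\cdot a(x)E\geq\lambda|E|^2$ for some $\lambda>0$. The maps $a(x)$ need not be symmetric. For a stress field $F\in L^2(\Omega;\Sym)$, Korn's inequality gives a unique $u=u_a[F]\in V$ with
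\[
\int_\Omega e(v)\cdot a\,e(u)=\int_\Omega e(v)\cdot F\qquad(v\in V),
\]
and $\|e(u)\|_{L^2}\leq\|F\|_{L^2}/\lambda$. The body force is the distribution $-\dv F$.

We take $F$ to be a $\Sym$-valued Gaussian field of order $(d+1)/2$. Then
\begin{equation}\label{eq:increment}
\mathbb E|F(x)-F(y)|^2\leq C\sum_{z\in\mathbb Z^d}\frac{\min(1,|z|^2|x-y|^2)}{(1+|z|^2)^{(d+1)/2}}\leq C|x-y|,
\end{equation}
so $F$ is almost surely H\"older continuous by Kolmogorov's criterion.

\begin{theorem}\label{thm:exact}
Let $a$ be an elasticity tensor.
\begin{enumerate}
\item[(i)] Let $F_1,\dots,F_{q+1}$ be independent Gaussian fields of order $(d+1)/2$. With probability one, every elasticity tensor $a'$ with $u_{a'}[F_i]=u_a[F_i]$ for all $i$ equals $a$ almost everywhere.
\item[(ii)] Suppose that $a$ is constant, and let $F_1,\dots,F_q$ be any H\"older continuous fields. Then there is an elasticity tensor $a'$ with $u_{a'}[F_i]=u_a[F_i]$ for all $i$ whose compliance operator differs from that of $a$.
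\end{enumerate}
\end{theorem}

The idea for (i) is that $q+1$ experiments can be combined so as to cancel the mean strain on a small ball. What remains is a random field at the scale of that ball, and it satisfies no second equation with constant coefficients.

Let $\BB$ be the unit ball. Around a given point $x$, let $(G)_t$ be the mean of a field $G$ on $x+t\BB$, and let $\osc_tG$ be the root mean square of $G-(G)_t$ there. We call $x$ a Lebesgue point of $a$ if $a(x+t\,\cdot)\to a(x)$ in $L^2(\BB)$ as $t\to0$. Almost every point is one. The following estimate of Campanato type is proved in~\ref{app:decay}.

\begin{lemma}\label{lem:decay}
Let $x\in\Omega$ be a Lebesgue point of an elasticity tensor $a$. There are $\theta\in(0,1)$, $t_0>0$ and $C$ such that the following holds with $t_j=\theta^jt_0$. If $u=u_a[F]$ and $(e(u))_{t_J}=0$ for some $J$, then
\[
\osc_{t_J}e(u)\leq C\Big(\theta^{3J/4}\|F\|_{L^2(\Omega)}+\sum_{j<J}\theta^{3(J-j)/4}\osc_{t_j}F\Big).
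\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Put $u_i=u_a[F_i]$. Fix a countable set of test fields that is dense in $C_c^\infty(\BB;\R^d)$ for the $C^1$ norm. For a tuple $\mathbf v=(v_1,\dots,v_{q^2})$ of these fields and $E\in L^2(\BB;\Sym)$, consider the linear map
\[
T_{\mathbf v}(E):\ M\longmapsto\Big(\int_\BB e(v_l)\cdot ME\Big)_{l=1}^{q^2}
\]
on the constant linear maps $M$ of $\Sym$. In a fixed basis it is a $q^2\times q^2$ matrix, which depends linearly and continuously on $E$.

Call $x\in\Omega$ \emph{good} if there are $\mathbf v$ and $n\in\mathbb N$ such that, for arbitrarily small $t>0$, some linear combination $u$ of the $u_i$ satisfies
\begin{equation}\label{eq:good}
\|E\|_{L^2(\BB)}<n\quad\text{and}\quad|\det T_{\mathbf v}(E)|>1/n,\qquad\text{where }E(y)=e(u)(x+ty).
\end{equation}

\underline{Step 1: It suffices to show that each Lebesgue point of $a$ is almost surely good.}
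For fixed $\mathbf v$, $n$, $t$ and coefficients of $u$, condition~\eqref{eq:good} is open in $(x,u_1,\dots,u_{q+1})$. Being good is therefore a Borel condition in these variables. By Fubini's theorem, it would follow that almost surely almost every point is good.

Suppose that this is so, let $a'$ have the same displacements, and put $M=a-a'$. Then $\dv(Me(u))=0$ in $\Omega$ for every combination $u$ of the $u_i$. Let $x$ be a good point that is a Lebesgue point of $M$. Testing with $v_l((\cdot-x)/t)$ gives $\int_\BB e(v_l)\cdot M(x+ty)E(y)\,dy=0$. Along the sequence in~\eqref{eq:good}, this implies
\[
|T_{\mathbf v}(E)M(x)|\leq Cn\,\|M(x+t\,\cdot)-M(x)\|_{L^2(\BB)}\longrightarrow0 .
\]
By~\eqref{eq:good}, the matrices $T_{\mathbf v}(E)$ have uniformly bounded inverses. Thus $M(x)=0$, and $a'=a$ almost everywhere.

\underline{Step 2: Rescaling.}
Fix a Lebesgue point $x$ of $a$, and let $t_J$ be as in Lemma~\ref{lem:decay}. From now on, constants may depend on $a$ and $x$, but not on $J$. Define
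\[
E_J[F](y)=t_J^{-1/2}e(u_a[F])(x+t_Jy)\qquad(y\in\BB),
\]
and let $L_J(F)\in\Sym$ be the mean of $E_J[F]$. Let $P_J(F)$ be $t_J^{-1/2}$ times the bracket in Lemma~\ref{lem:decay}. This is a seminorm, and
\begin{equation}\label{eq:tight}
L_J(F)=0\quad\Longrightarrow\quad\|E_J[F]\|_{L^2(\BB)}\leq CP_J(F).
\end{equation}
By~\eqref{eq:increment}, $\mathbb E\osc_tF_i\leq Ct^{1/2}$. Hence $\mathbb EP_J(F_i)\leq C\sum_{j\leq J}\theta^{(J-j)/4}\leq C$.

\underline{Step 3: A deterministic direction.}
Choose a $(q+1)$-dimensional space of smooth scalar functions $\phi$ supported in a small ball, and points $y_1,\dots,y_d$ such that the translates of this ball by the $y_l$ have disjoint closures inside $\BB$. Let $W$ be the space of the vector fields
\[
w=\big(\phi(\cdot-y_1),\dots,\phi(\cdot-y_d)\big),
\]
with any norm. We claim that $M\mapsto\dv(Me(w))$ is injective on constant maps $M$ for every nonzero $w\in W$.

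Write $(ME)_{ij}=\sum_{l,h}M_{ijlh}E_{lh}$, with $M_{ijlh}$ symmetric in $(i,j)$ and in $(l,h)$. Suppose that $\dv(Me(w))=0$. The components of $w$ have disjoint supports, so $\sum_{j,h}M_{ijlh}\partial_j\partial_h\phi=0$ for all $i$ and $l$. The Fourier transform shows that $M_{ijlh}$ is antisymmetric in $(j,h)$. An array that is symmetric in $(i,j)$ and antisymmetric in $(j,h)$ is zero, which proves the claim.

For $w\in W$, put $w^J=t_J^{3/2}w((\cdot-x)/t_J)$ and $h_J(w)=a(x)e(w^J)$, where $a(x)$ is the constant value at $x$. By scaling and interpolation between integer orders, $\|h_J(w)\|_{H^{(d+1)/2}}\leq C|w|$. Since $u_a[h_J(w)]-w^J=u_a[(a(x)-a)e(w^J)]$, we also have
\[
\|E_J[h_J(w)]-e(w)\|_{L^2(\BB)}\leq C|w|\,\|a(x+t_J\,\cdot)-a(x)\|_{L^2(\BB)}.
\]
As $\dim W>q$, there are unit vectors $w_J\in W$ such that $h_J:=h_J(w_J)$ satisfies $L_J(h_J)=0$. Restrict $J$ to a subsequence along which $w_J\to w\neq0$. Then $E_J[h_J]\to e(w)$ in $L^2(\BB)$.

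By the claim and the density of the test fields, there is a tuple $\mathbf v$ with $\det T_{\mathbf v}(e(w))\neq0$. With $\widehat h_J=h_J/\|h_J\|_{H^{(d+1)/2}}$, we conclude that there is $c_0>0$ such that, for all large $J$ in the subsequence,
\begin{equation}\label{eq:leading}
L_J(\widehat h_J)=0,\qquad|\det T_{\mathbf v}(E_J[\widehat h_J])|\geq c_0 .
\end{equation}

\underline{Step 4: The random combination.}
The $q+1$ matrices $L_J(F_i)$ are linearly dependent. Choose a unit vector $c\in\R^{q+1}$, as a measurable function of them, such that $F^J=\sum_ic_iF_i$ satisfies $L_J(F^J)=0$. By~\eqref{eq:tight}, $P_J(F^J)\leq\sum_iP_J(F_i)$ and Markov's inequality,
\[
\mathbb P\big(\|E_J[F^J]\|_{L^2(\BB)}\geq n\big)\leq C/n .
\]

Since $\widehat h_J$ is a unit vector of $H^{(d+1)/2}$, we can write $F_i=\xi_i\widehat h_J+F_i'$, where the $\xi_i$ are independent standard normal variables, independent of $F'=(F_i')_i$. By~\eqref{eq:leading}, $L_J(F_i)=L_J(F_i')$, so $c$ is a function of $F'$. Conditionally on $F'$, the variable $\xi=\sum_ic_i\xi_i$ is therefore standard normal.

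Given $F'$, the determinant of $T_{\mathbf v}(E_J[F^J])$ is a polynomial of degree $q^2$ in $\xi$ whose leading coefficient has modulus at least $c_0$. If the determinant has modulus at most $1/n$, then $\xi$ is within $(c_0n)^{-1/q^2}$ of one of the complex roots. This has probability at most $Cn^{-1/q^2}$.

Thus~\eqref{eq:good} holds at $t=t_J$, with $E=E_J[F^J]$, with probability at least $1-Cn^{-1/q^2}$. The bound is uniform over large $J$ in the subsequence. By Fatou's lemma, it is also a lower bound for the probability that~\eqref{eq:good} holds for infinitely many $J$. Letting $n\to\infty$ shows that $x$ is almost surely good.

\medskip
(ii) By the Schauder estimates for elliptic systems with constant coefficients~\cite[Chapter~5]{GiaM12}, the strains $E_i=e(u_a[F_i])$ are continuous in $\Omega$. We construct a nonzero bounded measurable field $M$ with $\int_\Omega e(v)\cdot ME_i=0$ for all $v\in V$ and all $i$.

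\underline{Case 1:} $E_1(x),\dots,E_q(x)$ are linearly dependent at every point. Let $M(x)$ be the orthogonal projector onto their orthogonal complement in $\Sym$.

\underline{Case 2:} They form a basis of $\Sym$ at some point, and hence on a closed ball in $\Omega$. Take a nonzero smooth $\phi$ supported in this ball. Define the symmetric field $\sigma$ by
\[
\sigma_{11}=\partial_2^2\phi,\qquad\sigma_{22}=\partial_1^2\phi,\qquad\sigma_{12}=\sigma_{21}=-\partial_1\partial_2\phi,
\]
with all other entries zero. Then $\sigma\neq0$ and $\dv\sigma=0$. Define $M$ on the ball by $ME_1=\sigma$ and $ME_i=0$ for $i>1$, and let $M=0$ elsewhere.

In both cases, $a'=a+\tau M$ is an elasticity tensor for small $\tau>0$, and it has the same $q$ displacements as $a$. If the two compliance operators were equal, then $u_{a'}[F]=u_a[F]$ for all $F$, because $\HH$ is dense in the dual of $V$. Part (i) would then give $a'=a$, which is false.
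\end{proof}

\section{Algorithm for the CP problem}\label{sec:algo}

We return to the setting of Section~\ref{sec:stable}. Given $X$, $B$, an error level $\delta$ and a new load $f$ on $\Gamma$, the displacement $\widetilde Af$ is computed in three steps.

\begin{enumerate}
\item Replace $f$ by $SRf$. This step does not use the measurements. It can be skipped if $f=S\psi$ with $\psi\in H^s$, in which case the error is at most $K\delta^{1-\gamma}\|\psi\|_{H^s}$ on the event of Theorem~\ref{thm:main}.
\item For given $c$, the best $u$ in~\eqref{eq:defect} is known in closed form: $u(y)$ is the average of $(Bc_x)(y)$ over the cubes $Q_x$ that contain $y$. Substitute this expression, and solve the normal equations for $c$.
\item Return the corresponding $u$.
\end{enumerate}

The coefficients $a$ are never estimated. If an NSPSD model is required, remove the negative part of the symmetric part of $1_\Gamma\widetilde A1_\Gamma$, as in the projection step of~\cite{BagGS21}. Since $1_\Gamma A1_\Gamma$ is NSPSD, this at most doubles the error in the operator norm.

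\paragraph{Computational cost} The normal equations have at most $(2/\rho)^d=O(\delta^{-d/(k-1)})$ block rows. Each has at most $7^d$ nonzero blocks of size $m\times m$, formed from local inner products of the columns of $X$ and of $B$. The eigenvalues of the system lie between $\delta^2$ and $\delta^2+\|X\|_F^2+\|B\|_F^2$. Once the inner products are available, the cost is therefore polynomial in $1/\delta$. The matrix does not depend on $f$, so one factorization serves all loads.

By Corollary~\ref{cor:main}, the level $\delta=(\epsilon/K)^{1/\alpha}$ gives accuracy $\epsilon$. The displacements need not be recorded exactly. For instance, if $\Gamma_0=\partial\Omega$, extend them by zero and replace them inside $\Omega$ by their averages over the cells of a grid of width $h$. By the Poincar\'e inequality, the error is at most $C_\Omega h\|X\|_F$. A higher accuracy thus requires a polynomially finer observation of the same $m$ experiments.

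\section{Conclusion}

An NSPSD matrix is identified by its Procrustes problem only when there are as many experiments as degrees of freedom. For the compliance operator of a fixed coercive body with bounded measurable coefficients, observed throughout the body, we showed that a bounded number of smooth random loads is enough. The recovery needs neither symmetry nor the adjoint, is H\"older stable with high probability, and reduces to a sparse least squares problem (Theorem~\ref{thm:main}). For uniqueness in linear elasticity under H\"older continuous stress fields, the exact number of loads is $d(d+1)/2+1$ (Theorem~\ref{thm:exact}).

The constants in Theorem~\ref{thm:main} are not optimized, the exponent $\alpha$ is small, and the method has not been tested numerically. We do not know whether H\"older stability holds with a number of loads independent of the contrast, or whether one finite set of loads works for all bodies of a given contrast simultaneously.

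\appendix
\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

The argument is the usual comparison with a system with constant coefficients; see~\cite{GiaM12}. Let $a_0=a(x)$, and write $[G]$ for the root mean square of $G$ on $\BB$.

\paragraph{One step} We claim that there are $\theta\in(0,1/2)$, $\eta>0$ and $C_2$ with the following property. Let $b$ be a tensor on $\BB$ with the same upper and lower bounds as $a$, and with $[b-a_0]\leq\eta$. If $z\in H^1(\BB;\R^d)$ satisfies $\dv(b\,e(z))=\dv G$, then, around the origin,
\begin{equation}\label{eq:onestep}
\osc_\theta e(z)\leq\tfrac14\theta^{3/4}[e(z)]+C_2[G].
\end{equation}
The solution with the same right-hand side and zero boundary values has a strain of root mean square at most $[G]/\lambda$. After subtracting it, we only need to treat $G=0$.

The system $\dv(a_0e(z))=0$ satisfies the Legendre--Hadamard condition. Interior regularity and Korn's inequality give a constant $C_3$ such that its solutions satisfy $\osc_\theta e(z)\leq C_3\theta[e(z)]$ for $\theta\leq1/2$. Fix $\theta$ with $C_3\theta<\frac14\theta^{3/4}$.

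Suppose that no $\eta$ works. Then there are tensors $b_n\to a_0$ in $L^2(\BB)$ and solutions $z_n$ with $[e(z_n)]=1$ and $\osc_\theta e(z_n)>\frac14\theta^{3/4}$. Subtract rigid motions and pass to a subsequence. By Korn's inequality, we may assume that $z_n\to z$ weakly in $H^1$ and strongly in $L^2$, and that $b_n\to a_0$ almost everywhere. Then $[e(z)]\leq1$, $\dv(a_0e(z))=0$, and
\[
\dv\big(b_ne(z_n-z)\big)=\dv\big((a_0-b_n)e(z)\big).
\]
The field $(a_0-b_n)e(z)$ tends to zero in $L^2$ by dominated convergence. Test with $\varphi^2(z_n-z)$, where $\varphi\in C_c^\infty(\BB)$ equals $1$ on $\frac12\BB$. This gives
\[
\|\varphi\,e(z_n-z)\|_{L^2}\leq C\big(\|z_n-z\|_{L^2}+\|(a_0-b_n)e(z)\|_{L^2}\big)\longrightarrow0 .
\]
Hence $\osc_\theta e(z_n)\to\osc_\theta e(z)\leq C_3\theta$, which is a contradiction. This proves~\eqref{eq:onestep}.

\paragraph{Iteration} Let $0<\eta'\leq\eta$, to be fixed below. Choose $t_0<\operatorname{dist}(x,\partial\Omega)$ such that $[a(x+t\,\cdot)-a_0]\leq\eta'$ for all $t\leq t_0$. Put
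\[
\ell_j=(e(u))_{t_j},\qquad n_j=\osc_{t_j}e(u),\qquad o_j=\osc_{t_j}F .
\]
On $x+t_j\BB$, the field $z(y)=u(y)-\ell_j(y-x)$ satisfies
\[
\dv(a\,e(z))=\dv\big(F-(F)_{t_j}-(a-a_0)\ell_j\big).
\]
Rescaling~\eqref{eq:onestep}, and using the Cauchy--Schwarz inequality for the means, we obtain
\[
n_{j+1}\leq\tfrac14\theta^{3/4}n_j+C_2(o_j+\eta'|\ell_j|),\qquad|\ell_{j+1}-\ell_j|\leq\theta^{-d/2}n_j .
\]
Let $\mu=\max_{j\leq J}\theta^{-3j/4}n_j$. Since $\ell_J=0$, summing the second inequality from $j$ to $J-1$ gives $|\ell_j|\leq C_4\theta^{3j/4}\mu$, where $C_4$ depends only on $\theta$ and $d$. The first inequality then yields
\[
\mu\leq n_0+\big(\tfrac14+C_2C_4\theta^{-3/4}\eta'\big)\mu+C_2\theta^{-3/4}\sum_{j<J}\theta^{-3j/4}o_j .
\]
Fix $\eta'$ so that the coefficient of $\mu$ on the right is at most $1/2$. Since $n_0\leq C\|F\|_{L^2(\Omega)}$ and $n_J\leq\theta^{3J/4}\mu$, the lemma follows. \qed

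\end{document}
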